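# Destination Bonuses for Grouped Taxi Drivers: A Sharp 5/4 Approximation Threshold under Linear Congestion

Claude

*Autonomous unpublished manuscript*

**Abstract—** In the taxi repositioning game of Li et al., the idle drivers of a region act as one agent and the platform posts one bonus per destination. We ask how far such bonuses can reduce the drivers' total cost, which is congestion plus empty travel. Under the linear congestion of that game, a bonus within 5/4 of the social optimum is computable in polynomial time. We prove that no smaller constant is achievable unless P = NP, even on cities where some bonus is nearly socially optimal. With congestion of degree $p\in\{1,2,3,4\}$ and $m$ equal fleets per region, the threshold is exactly $1+p/(4m)$. For linear congestion, a single-loop rule with exact gradients meets this guarantee in the limit. Also for linear congestion, the best bonus can be approximated arbitrarily well on planar maps of bounded degree whose supplies and demands are bounded above and away from zero.

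## I. Introduction

Ride-hailing platforms use bonuses to move idle drivers toward demand. Li et al. [1] model this with two distinctive choices: the drivers of a region form one agent, and a bonus depends only on the destination. They apply the single-loop method of [2] to match supply to demand, and interpret the match as social optimality. A grouped agent, however, scatters its cars to avoid competing with itself. A perfectly matched city can therefore be full of empty cars passing each other. How much of this waste can destination bonuses remove, and can the best bonus be found?

Several neighboring cases are understood. For drivers acting individually, marginal-cost prices induce the social optimum [3], and externality-based prices can be learned adaptively [4]. For grouped drivers, optimal tolls exist when every link can be tolled [5], [6], which here would require payments that depend on the origin. Cominetti, Correa and Stier-Moses [7] bound the inefficiency of unpriced groups by 3/2 for affine costs. They also give a load-dependent pricing mechanism with guarantee $1+p/4$ for costs of degree $p$. This leaves open whether a designer who knows the whole city, and tailors destination bonuses to it, can do better whenever better bonuses exist.

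Our main contribution is a negative answer for $p\le4$. It is NP-hard to distinguish cities with a nearly perfect bonus from cities where every bonus loses almost the factor $1+p/(4m)$ (Theorem 6). These cities have much more demand than supply. For $p=1$, under the Unique Games Conjecture, the threshold persists with equal totals, as in the simulation of [1] (Theorem 7). We complement this with algorithms, including an approximation scheme for $p=1$ on planar maps with bounded parameters.

The source of hardness differs from that in earlier toll problems. In [8], [9] only part of the network can be tolled, in [10] the tolls count as cost, and in [11] the social optimum is itself hard to compute. Here every congestible resource is priced freely, payments are transfers, and the social optimum is a convex program. The difficulty comes from grouping the drivers.

Section II sets up the problem, Section III proves the results, Section IV solves a five-region example, and Section V concludes.

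## II. Basic Setup of the Bonus Design Problem

A city is an undirected graph on $\{1,\dots,n\}$ with all self-loops. Let $N^i$ be the set of neighbors of $i$, including $i$. Region $i$ has $v_i\ge0$ idle drivers and demand $d_i>0$. Travel times satisfy $c_{ij}=c_{ji}\in[0,1]$ and $c_{ii}=0$. All data are rational. Put $V=\sum_i v_i>0$ and $D=\sum_i d_i$.

A *flow* is a vector $z_{ij}\ge0$, $j\in N^i$, with $\sum_j z_{ij}=v_i$. Its supply ratio at $j$ is $r_j=\sum_i z_{ij}/d_j$.

### A. Fleets' Game at Lower Level

Fix positive integers $p$ and $m$. The drivers of each region with $v_i>0$ form $m$ equal fleets. Given a bonus $\theta\in\mathbb R^n$, a fleet at $i$ chooses a distribution $x$ on $N^i$ to minimize

$$\sum_{j\in N^i}x_j\,(r_j^p+c_{ij}-\theta_j),\tag{1}$$

taking into account its own effect on $r$. The case $p=m=1$ is the game of [1, Section IV]. Write

$$\pi_j=\theta_j-r_j^p,\qquad w_j=\frac{p\,r_j^{p-1}}{m\,d_j},$$

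with $0^0=1$. The next lemma is standard. Its uniqueness argument follows [13].

**Lemma 1:** Every $\theta$ has a unique Nash equilibrium. Its flow $z_*(\theta)$ is the unique flow satisfying

$$z_{ij}>0\ \Longrightarrow\ c_{ij}+w_jz_{ij}-\pi_j\le c_{ik}+w_kz_{ik}-\pi_k\quad\text{for all }k\in N^i.\tag{2}$$

*Proof:* Each cost (1) is convex in the fleet's own strategy, so an equilibrium exists [12]. A fleet sending $\xi_j$ drivers to $j$ has marginal cost $\mu_j=r_j^p+c_{ij}-\theta_j+pr_j^{p-1}\xi_j/d_j$ there.

Take two equilibria, one marked by primes, and let $J=\{j:r_j'>r_j\}$. If $J\ne\emptyset$, some fleet sends more into $J$ in the primed equilibrium. It then has $\xi_j'>\xi_j$ for some $j\in J$ and $\xi_k'<\xi_k$ for some $k\notin J$. This gives the contradiction

$$\mu_j<\mu_j'\le\mu_k'\le\mu_k\le\mu_j.$$

Thus $r=r'$. If some fleet's two strategies differ, choose $j,k$ with $\xi'_j>\xi_j$ and $\xi'_k<\xi_k$. The same chain holds, because $r_j>0$.

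By uniqueness, fleets of one region play identically. Their first-order conditions are (2). ∎

### B. Bonus Designer at Upper Level

Bonuses are transfers, so the social cost is

$$C(z)=\sum_j d_jr_j^{p+1}+\sum_{i,j}c_{ij}z_{ij}.$$

The designer minimizes $C_*(\theta)=C(z_*(\theta))$. Adding a constant to $\theta$ changes nothing, so bonuses may be taken nonnegative. By Jensen's inequality, the social optimum satisfies

$$C_{\rm opt}:=\min_zC(z)\ge V^{p+1}/D^p.\tag{3}$$

For $p=1$ we have $C=V^2/D+F$, where

$$F(z)=\sum_jd_j(r_j-V/D)^2+\sum_{i,j}c_{ij}z_{ij}.\tag{4}$$

Thus $F$ is a demand-weighted form of the mismatch in [1], plus empty travel.

Put $\|z\|^2=\sum_{i,j} z_{ij}^2/d_j$. For $p=1$, condition (2) says that $z$ minimizes $\frac12\sum_j d_jr_j^2+\frac1{2m}\|z\|^2+\sum_{i,j}(c_{ij}-\theta_j)z_{ij}$. In that case $C_*(\theta)$ is computable in polynomial time [14].

Algorithm 1, also for $p=1$, combines the drivers' mirror descent with a marginal-cost bonus in the spirit of [3], [4]. The designer observes only the supply ratios.

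> **Algorithm 1** Local bonus update
>
> **Input:** step size $\beta>0$.
>
> **Initialization:** $z^0_{ij}=v_i/|N^i|$.
>
> **For** $k=0,1,\dots$:
>
> 1. The designer posts $\theta^k=-r(z^k)$.
> 2. Each region with $v_i>0$ sets
> $$z^{k+1}_{ij}\propto z^k_{ij}\exp\!\Big[-\beta\Big(r_j(z^k)+\frac{z^k_{ij}}{md_j}+c_{ij}-\theta_j^k\Big)\Big],$$
> normalized to sum to $v_i$.

## III. Main Results

Throughout, let

$$\gamma=\frac p{2m},\qquad \rho=1+\frac\gamma2=1+\frac p{4m}.$$

### A. Hardness Result

In this subsection $p\le4$, so $\gamma\le2$ and $\rho\le2$. We use two published gap theorems.

**Lemma 2:** Let $\delta\in(0,1/2)$.

1. ([15]; see [16, Theorem 5] for the unweighted statement.) Given a hypergraph $(U,E)$, it is NP-hard to distinguish whether some vertex cover has size at most $\delta|U|$ or every vertex cover has size at least $(1-\delta)|U|$.
2. ([17].) Under the Unique Games Conjecture, the same holds for feedback vertex sets of a digraph with vertex set $U$.

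A proof of the conjecture has been announced [18]. We keep it as a hypothesis, used only in Theorem 7.

The restriction on $p$ comes from the following inequality.

**Lemma 3:** Let $B=p+1+(p-1)\gamma/2$, so that $B\le8$. If $0\le\alpha\le r$ and $\alpha r^{p-1}\le1/2$, then

$$r^{p+1}-B(r-1)+\gamma(1-\alpha)\ge1+\gamma/2.$$

*Proof:* The difference $G$ of the two sides is affine in $\gamma\in[0,p/2]$. It is nonnegative at $\gamma=0$ by convexity, so it suffices to take $\gamma=p/2$. Let $r_0=2^{-1/p}$.

For $r\ge r_0$, substituting $\alpha\le r^{1-p}/2$ gives

$$G\ge r^{p+1}-1-(p+1)(r-1)-\tfrac p4\big[r^{1-p}-1+(p-1)(r-1)\big]=(r-1)^2P(r),$$

where

$$P(r)=p+\sum_{k=1}^{p-1}(p-k)\big(r^k-\tfrac p4r^{-k}\big).$$

The function $P$ is nondecreasing, and $P=1$ when $p=1$. For $p=2,3,4$ respectively,

$$P(1/2)=3/2,\qquad P(3/4)=83/48,\qquad P(5/6)=7009/27000.$$

Each of these points lies below the corresponding $r_0$. Hence $G\ge0$.

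For $r\le r_0$, substitute $\alpha\le r$ instead. The resulting lower bound on $G$ has derivative $(p+1)r^p-B-p/2<0$. It equals $(r_0-1)^2P(r_0)\ge0$ at $r_0$. ∎

We now describe the part common to both reductions. We temporarily allow travel times above 1. This is harmless: multiplying all demands by $\sigma$ and dividing times and bonuses by $\sigma^p$ preserves equilibria and divides all costs by $\sigma^p$.

Let $1/\zeta$ be a large integer, let $U$ be a finite set, let $L$ be a positive integer, and put $Q=|U|L$. Each $u\in U$ has a *block* consisting of:

- $L$ *stands*, each with $v=0$ and $d=1$;
- $L$ *depots*, one paired with each stand, each with $v=1$ and $d=\zeta$;
- one *lot*, with $v=0$ and $d=\zeta L$.

A depot is joined to its own stand with time 0 and to its lot with time $\gamma$. A *block city* consists of these blocks and possibly further regions and edges. We require that every further edge at a depot has time at least $\gamma$, and that the total demand outside the stands is at most $4\zeta Q$. By (3),

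$$C_{\rm opt}\ge(1+4\zeta)^{-p}Q\ge(1-16\zeta)Q.\tag{5}$$

Fix an equilibrium. For a stand $j$, let $\alpha_j\le1$ be the flow it receives from its own depot. Call $j$ *light* if $r_j^{p+1}\le1/\zeta$. Call $j$ *exposed* if either $\alpha_j=0$, or its depot has edges of time $\gamma$ to at least $\zeta^{-2}$ light stands $k$ with $\pi_k\ge\pi_j-\zeta$.

**Lemma 4:** If all but at most $4\zeta Q$ stands are exposed, the equilibrium costs at least $(\rho-669\zeta)Q$.

*Proof:* Let $j$ be exposed with $\alpha_j>0$, and let $i$ be its depot. Since $v_i=1$, one of the $\zeta^{-2}$ stands $k$ has $z_{ik}\le\zeta^2$. Since $k$ is light, $w_k\le4/\zeta$. Condition (2) gives

$$2\gamma r_j^{p-1}\alpha_j=w_j\alpha_j\le\gamma+w_kz_{ik}+\pi_j-\pi_k\le\gamma+5\zeta.$$

The bound $2\gamma r_j^{p-1}\alpha_j\le\gamma+5\zeta$ also holds if $\alpha_j=0$.

Define $\phi_j=r_j^{p+1}-B(r_j-1)+\gamma(1-\alpha_j)$. At an exposed stand, Lemma 3 applies to $\alpha=\alpha_j\gamma/(\gamma+5\zeta)$. As $\gamma(\alpha_j-\alpha)\le5\zeta$, we get $\phi_j\ge\rho-5\zeta$.

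For all $r\ge0$ and $K\ge1$,

$$r^{p+1}\ge Kr-K^2,\tag{6}$$

as one sees by separating $r\le K$ from $r>K$. Taking $K=B$ shows that $\phi_j\ge-64$ at every stand. Summing over stands,

$$\sum_j\phi_j\ge(\rho-5\zeta)Q-66\cdot4\zeta Q=(\rho-269\zeta)Q.$$

Let $Z$ be the number of drivers who end outside the stands. We have three bounds.

- Over the stands, $\sum_j(r_j-1)=V-Z-Q\ge-Z$.
- A depot driver who neither stays nor goes to the paired stand pays at least $\gamma$. Travel therefore costs at least $\gamma\sum_j(1-\alpha_j)-\gamma Z$.
- By (6) with $K=10$, congestion outside the stands costs at least $10Z-400\zeta Q$.

Together they give

$$C\ge\sum_j\phi_j+(10-B-\gamma)Z-400\zeta Q.$$

Since $B+\gamma\le10$, the claim follows. ∎

The first reduction makes each block efficient only when its bonuses are spread over a long range. Each hyperedge then denies this range to at least one of its blocks.

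Given a hypergraph $(U,E)$, let $t$ be the least $p$-th power of an integer with $t\ge8(|U|+|E|)/\zeta^4$. Set $H=t^2$ and $L=t^3$. Then

$$H^2/4>2Q,\qquad |E|H\le\zeta L,\qquad 8|U|/\zeta\le H,\qquad 5H/\zeta^3\le\zeta L.\tag{7}$$

Number the stand–depot pairs in each block $1,\dots,L$, and add the following.

- In each block, depot $\ell$ is joined to every stand $k>\ell$ with time $\gamma$.
- Each $u\in U$ gets a *port* $q(u)$ with $v=0$ and $d=\zeta L$. It is joined to the depots of block $u$ with time $H$.
- Each $e\in E$ gets a *guard* with $v=H$ and $d=1$. It is joined to the ports $q(u)$, $u\in e$, with time 0, and to every stand with time $H$.

The demand outside the stands is $3\zeta Q+|E|\le4\zeta Q$, so this is a block city of polynomial size.

The travel times obey the triangle inequality. Identify each depot with its stand, and put these points and the lots at mutual distance $\gamma$. Put all ports and guards at one point at distance $H$ from the rest.

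Sending depots to their own stands and guards to ports keeps every port ratio at most 1. Hence

$$C_{\rm opt}\le Q+|E|H=V\le(1+\zeta)Q.\tag{8}$$

For a bonus $\theta$, let $S(\theta)$ consist of those $u$ that maximize $\theta_{q(u)}$ within some hyperedge containing $u$. This is a vertex cover, and it can be read off from $\theta$ without computing an equilibrium.

**Lemma 5:** In this city:

1. If a vertex cover $S$ has $|S|\le\zeta^5|U|$, some bonus has $C_*(\theta)\le(1+4\zeta)Q$.
2. If $|S(\theta)|\ge(1-\zeta)|U|$, then $C_*(\theta)\ge(\rho-669\zeta)Q$.

*Proof:* 1) Let $\Gamma$ exceed $r_j^p+c_{ij}+w_jz_{ij}$ for all flows and edges. When all bonuses are integer multiples of $\Gamma$, condition (2) forces drivers to use only neighbors of highest bonus.

For $u\in S$, post $\Gamma$ at the lot and 0 at the port. For $u\notin S$, post $-\ell\Gamma$ at stand $\ell$. Post $-(L+1)\Gamma$ everywhere else. Depots of $S$ then go to their lots, other depots go to their own stands, and guards go to ports of $S$. The cost is at most

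$$Q+|S|L(\gamma+\zeta^{-p})+|E|H\le(1+4\zeta)Q.$$

2) Since $\rho\le2$, we may assume $C_*(\theta)\le2Q$. Then at most $2\zeta Q$ stands are not light, and every port has $r^{p+1}\le2|U|/\zeta$. We have $w_jz_{ij}\le4r_j^p$ and $r_j^p\le\max(1,r_j^{p+1})$. By (7),

$$r_j^p\le H\quad\text{and}\quad w_jz_{ij}\le H\qquad\text{at ports and light stands.}\tag{9}$$

Fix $u\in S(\theta)$ and a hyperedge $e$ in which its port has the highest bonus. The guard of $e$ uses some port $q(u')$. Otherwise at least $H/2$ of its drivers would stay, or at least $H/2$ would travel for time $H$. Either event costs at least $H^2/4>2Q$.

Let $j$ be a light stand of block $u$ with $\alpha_j>0$. The guard uses $q(u')$ and could use $j$. By (2) and (9),

$$\pi_j\le\pi_{q(u')}+2H\le\theta_{q(u)}+2H.$$

The depot of $j$ uses $j$ and could use $q(u)$. Therefore

$$\pi_j\ge\pi_{q(u)}-2H\ge\theta_{q(u)}-3H.$$

All such stands thus have $\pi_j$ in one interval of length $5H$. Divide it into $5H/\zeta$ cells of length $\zeta$. Among the stands in a cell, all but the $\zeta^{-2}$ highest-numbered are exposed, because a depot reaches every higher-numbered stand in time $\gamma$. So block $u$ has at most $5H/\zeta^3\le\zeta L$ light stands that are not exposed.

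The blocks outside $S(\theta)$ contain at most $\zeta Q$ stands. In total, at most $2\zeta Q+\zeta Q+\zeta Q$ stands are not exposed, and Lemma 4 applies. ∎

These lemmas give the main result.

**Theorem 6:** Fix $p\in\{1,2,3,4\}$, $m\ge1$ and $0<\varepsilon<(\rho-1)/2$. It is NP-hard to distinguish between:

- (a) some bonus has $C_*(\theta)\le(1+\varepsilon)C_{\rm opt}$;
- (b) every bonus has $C_*(\theta)\ge(\rho-\varepsilon)C_{\rm opt}$.

Moreover, unless P = NP, no polynomial-time algorithm finds a bonus of cost at most $(\rho-\varepsilon)\inf_\theta C_*(\theta)$, even when (a) is promised.

*Proof:* Choose $\zeta<1/16$ so small that

$$\frac{1+4\zeta}{1-16\zeta}\le1+\varepsilon,\qquad\frac{\rho-669\zeta}{1+4\zeta}>\rho-\varepsilon.$$

Apply the construction to the hypergraphs of Lemma 2(1) with $\delta=\zeta^5$. A small cover gives (a), by Lemma 5(1) and (5). If all covers are large, every $S(\theta)$ is large, and Lemma 5(2) and (8) give (b).

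On a city with a small cover, the supposed algorithm returns a bonus of cost below $(\rho-669\zeta)Q$. Its cover $S(\theta)$ then has size below $(1-\zeta)|U|$. No such cover exists in the other case, so testing $S(\theta)$ decides the gap problem.

Finally, rescaling with $\sigma=H^{1/p}$ puts all travel times in $[0,1]$. ∎

That rescaling makes demand much larger than supply. A second reduction avoids this.

**Theorem 7:** Let $p=1$ and assume the Unique Games Conjecture. Then Theorem 6 holds for cities with $V=D$ and a single nonzero travel time.

*Proof:* Choose $\zeta$ as before, and take a digraph from Lemma 2(2) with $\delta=\zeta^5$. We may assume it has no loops: looped vertices lie in every feedback set and can be deleted after starting from a smaller $\delta$.

Build blocks with $L=\zeta^{-3}$. For each arc $(u,u')$, join every depot of $u$ to every stand of $u'$ with time $\gamma$. This is a block city with $V=Q$, $D=(1+2\zeta)Q$ and $C_{\rm opt}\le Q$.

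Suppose a feedback set $S$ has size at most $\zeta^5|U|$. Number the other vertices $1,2,\dots$ so that arcs between them lead to higher numbers. With $\Gamma$ as in Lemma 5, post $-k\Gamma$ at the stands of vertex $k$, post $\Gamma$ at the lots of $S$, and post $-(|U|+1)\Gamma$ elsewhere. Depots of $S$ use their lots and all others use their own stands. The cost is at most $(1+4\zeta)Q$.

Suppose instead that every acyclic vertex set has size at most $\zeta|U|$. Consider an equilibrium of cost at most $2Q$. At most $2\zeta Q$ stands are not light.

If a block has at least $\zeta^{-2}$ light stands, define its *level* as the $\zeta^{-2}$-th largest value of $\pi$ among them. Let $A$ be the set of blocks that have a level but no arc to a block of equal or higher level. Levels strictly decrease along arcs inside $A$. Hence $A$ is acyclic and $|A|\le\zeta|U|$.

In a block outside $A$ that has a level, every light stand with $\pi_j$ at most that level is exposed. Thus every block outside $A$, with or without a level, has fewer than $\zeta^{-2}=\zeta L$ light stands that are not exposed. At most $4\zeta Q$ stands are not exposed in total, so Lemma 4 gives cost at least $(\rho-669\zeta)Q$.

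The gap follows as in Theorem 6. The statement about algorithms follows because $C_*(\theta)$ is computable when $p=1$. Rescaling with $\sigma=1/(1+2\zeta)$ gives $V=D$ and the single nonzero time $(1+2\zeta)/(2m)\le1$. ∎

**Corollary 8:** Let $p=1$. Unless P = NP, the problem of minimizing mismatch plus empty travel, $F(z_*(\theta))$, has no polynomial-time constant-factor approximation.

*Proof:* In the cities of Theorem 6, before rescaling, $(1-4\zeta)Q\le V^2/D\le(1+3\zeta)Q$. With a small cover, some bonus has $F\le8\zeta Q$. When all covers are large, every bonus has $F\ge(1/(4m)-672\zeta)Q$. The ratio is unbounded as $\zeta\to0$, and $F(z_*(\theta))$ is computable in polynomial time. ∎

Lemma 5 of [1] derives a Polyak–Łojasiewicz condition from a constant sensitivity matrix. That formula is valid only while the set of used routes stays fixed. Both reductions work by changing this set.

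### B. Attaining the Threshold

The matching upper bound combines known ideas: the duality construction of [5], [6] and the quadratic estimate of [7]. We include it to obtain a fixed bonus in polynomial time, with the dependence on $m$.

**Proposition 9:** For fixed $p,m\ge1$ and $\varepsilon>0$, a bonus with $C_*(\theta)\le(\rho+\varepsilon)C_{\rm opt}$ is computable in polynomial time. For $p=1$ one may take $\varepsilon=0$.

*Proof:* Take a rational flow $g$, and fix $r$ and $w$ at their values under $g$. Among flows with ratios $r$, let $z$ minimize $\sum_{i,j}(c_{ij}z_{ij}+w_jz_{ij}^2/2)$. The multipliers $\pi_j$ of the destination constraints satisfy (2). Hence $z=z_*(\theta)$ for $\theta_j=\pi_j+r_j^p$. Both $z$ and $\pi$ are computable in polynomial time [14].

First-order optimality and the inequality $a(b-a)\le b^2/4$ give

$$C(z)-C(g)\le\sum_{i,j}w_jz_{ij}(g_{ij}-z_{ij})\le\frac14\sum_jw_j(d_jr_j)^2\le\frac p{4m}C(g).$$

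For $p=1$, compute an optimal $g$ by [14]. Otherwise compute $g$ with $C(g)\le(1+\varepsilon/\rho)C_{\rm opt}$ by separable convex flow optimization [19]. The bound (3) converts additive accuracy into relative accuracy. ∎

For $p\le4$, the approximation threshold is therefore exactly $\rho$. For $p=1$, the designer does not need the travel times to attain it.

**Proposition 10:** Let $p=1$, $\Delta=\max_i|N^i|$, $R=\max_j\sum_{i\in N^j}v_i/d_j$, and $0<\beta\le1/(3R)$. Algorithm 1 converges to a bonus and its equilibrium. For $k\ge1$,

$$\sqrt{C(z^k)}\le\sqrt{\rho\,C_{\rm opt}}+\sqrt{\frac{V\log\Delta}{\beta k}}.$$

*Proof:* The algorithm is entropic mirror descent on $\Psi=C+\|\cdot\|^2/(2m)$. The minimizer $\hat z$ of $\Psi$ satisfies (2) for $\theta=-r(\hat z)$. We use the relative-smoothness argument of [20], omitting rows with $v_i=0$. By Cauchy–Schwarz, at any positive flow $z$,

$$\xi^\top\nabla^2\Psi\,\xi=\sum_j\frac{2(\sum_i\xi_{ij})^2+\frac1m\sum_i\xi_{ij}^2}{d_j}\le3R\sum_{i,j}\frac{\xi_{ij}^2}{z_{ij}}.$$

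So the linearization error of $\Psi$ is at most $\beta^{-1}$ times the Kullback–Leibler divergence. Convexity and the three-point identity then give, for every flow $z$,

$$\beta\big(\Psi(z^{k+1})-\Psi(z)\big)\le\mathrm{KL}(z,z^k)-\mathrm{KL}(z,z^{k+1}).$$

Taking $z=z^k$ shows that $\Psi(z^k)$ is nonincreasing. Taking $z=\hat z$ and summing gives

$$e_k:=\Psi(z^k)-\Psi(\hat z)\le\frac{V\log\Delta}{\beta k}.$$

Strong convexity gives $\Psi(z)\ge\Psi(\hat z)+\|z-\hat z\|^2/(2m)$, and every flow has $\|z\|^2\le C(z)$. For an optimal flow $g$, these imply

$$C(\hat z)\le C(g)+\frac{\|g\|^2-\|\hat z\|^2-\|g-\hat z\|^2}{2m}\le C(g)+\frac{\|g\|^2}{4m}\le\rho\,C_{\rm opt}.$$

They also give $\|z^k-\hat z\|^2\le2me_k$, which proves convergence. Finally,

$$C(z^k)\le C(\hat z)+e_k+\tfrac1m\|\hat z\|\,\|z^k-\hat z\|\le\big(\sqrt{C(\hat z)}+\sqrt{e_k}\big)^2.\qquad∎$$

### C. Sufficient Condition for Better Approximation

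The hard cities are nonplanar and contain regions without idle drivers. On more regular maps the computational barrier disappears.

**Theorem 11:** Let $p=1$, and fix $m,\Delta,K$ and $\varepsilon>0$. Consider planar cities with $|N^i|\le\Delta$ and $v_i,d_i\in[1/K,K]$. A bonus of cost at most $(1+\varepsilon)\inf_\theta C_*(\theta)$ is computable in polynomial time.

*Proof:* Use $\pi$ as the decision variable. Let row $i$ of the flow $z(\pi)$ minimize

$$\sum_j\big[(c_{ij}-\pi_j)z_{ij}+z_{ij}^2/(2md_j)\big].$$

By (2), $z(\pi)$ is the equilibrium for $\theta=\pi+r(z(\pi))$, and every equilibrium arises in this way.

Write $C=\sum_jC_j$, where $C_j=d_jr_j^2+\sum_kc_{jk}z_{jk}$. The term $C_j$ depends only on coordinates of $\pi$ within distance two of $j$. It lies in $[0,M]$, where $M=\Delta^2K^3+K$. Also $C_{\rm opt}\ge n/K^3$ by (3).

Put $\delta=\varepsilon/(\Delta^2MK^3)$. By [21], we can find in polynomial time a set $X$ of at most $\delta n$ regions whose removal leaves components of size $O(\delta^{-2})$. Discard the terms $C_j$ with $j$ within distance two of $X$. There are at most $\delta\Delta^2n$ of them, so their sum is always at most $\varepsilon C_{\rm opt}$.

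The remaining sum separates over the components. In each component, enumerate the supports of the rows involved. For a given choice, the optimality conditions for these rows are linear equalities and weak inequalities in $(z,\pi)$, and the objective is a convex quadratic. Each component is therefore minimized exactly by a constant number of convex quadratic programs.

Combine the minimizers and set $\pi=0$ on $X$. The retained terms total at most $\inf_\theta C_*(\theta)$, and the discarded terms add at most $\varepsilon C_{\rm opt}$. ∎

## IV. Example

Let $p=m=1$. Take five mutually adjacent regions with $v_i=d_i=1$ and $c_{ij}=1/2$ for $i\ne j$. Leaving everyone in place gives $C_{\rm opt}=5$.

At $\theta=0$, condition (2) holds with $z_{ii}=3/5$ and $z_{ij}=1/10$. Every supply ratio is 1, so the objective of [1] is zero. Yet 40% of the drivers move, and the cost is 6.

No bonus does better. Suppose first that all $z_{ii}>0$. Summing $z_{ii}-\pi_i\le\frac12+z_{ik}-\pi_k$ over the 20 ordered pairs gives

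$$4\sum_iz_{ii}\le10+5-\sum_iz_{ii}.$$

So at most 3 units of drivers stay, and travel costs at least 1. Congestion costs at least 5.

Now suppose $z_{ii}=0$ for some $i$. If $z_{li}>0$ for some $l$, then $z_{ik}>z_{lk}$ for some $k$. Adding the two corresponding inequalities (2) gives $c_{ik}+z_{ik}+\frac12+z_{li}\le c_{lk}+z_{lk}$, which is impossible. Region $i$ is therefore empty, and congestion alone costs at least $25/4>6$.

## V. Conclusions

For individual drivers, optimal destination bonuses come from a convex program. Grouping the drivers by region creates a sharp approximation threshold: 5/4 for the game of [1], and $1+p/(4m)$ for congestion of degree $p\le4$. For linear congestion, a local update meets this guarantee in the limit, and planar maps with bounded parameters admit an approximation scheme. We have not determined the threshold for $p\ge5$.
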